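# Causal Effect Estimation for Multivariate Continuous Treatments with Proportionally Many Covariates: The Exact Minimax Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational studies of several continuous treatments often adjust for many covariates, while the theory of weighting for such treatments assumes few covariates and bounded weights. We remove both restrictions under the Gaussian linear treatment model, with no sparsity and no model or smoothness for the outcome regression. Let $\kappa$ be the limiting ratio of covariates to observations, and let $\rho$ bound the canonical correlations between treatments and covariates. We construct positive weights whose least squares estimator is consistent whenever $\rho,\kappa<1$. It is root-$n$ asymptotically normal when $(1-\rho^2)(1-\kappa)>3/4$. For $\rho,\kappa\in(0,1)$ outside this region, we prove that no estimator is uniformly root-$n$ consistent, and we find the exact exponent of the minimax rate.

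## 1 INTRODUCTION

Many exposures have several continuous components, such as the duration and the intensity of smoking. Their joint effect is commonly summarized by a parametric effect function, fitted by least squares with stabilized weights (Robins et al., 2000; Fong et al., 2018). Chen and Zhou (2022) estimate the weights by entropy balancing. Their Theorem 1 asserts consistency and asymptotic normality for fixed dimensions, compact supports and bounded weights, and they leave high-dimensional covariates open. Ai et al. (2021) obtain efficiency by balancing a growing set of moments, also with fixed dimension and bounded, smooth weights. The later methods of Huling et al. (2024) and Sengupta and Imai (2026) are likewise analyzed in fixed dimension.

Most results on many covariates concern a binary treatment. Without an outcome model, Su et al. (2023) obtain root-$n$ inference for up to about $n^{2/3}$ covariates and ask for which dimensions it is possible. Wang and Shah (2020) allow more covariates if the propensity score is sparse, and higher-order corrections accommodate dictionaries of size $o(n)$ (Liu et al., 2017). With proportionally many covariates, a dense propensity score cannot be estimated consistently. The analyses of Yadlowsky (2022), Jiang et al. (2022) and Celentano and Wainwright (2023) in that regime assume a linear outcome model. A separate literature shows that heavy-tailed weights slow estimation in fixed dimension (Khan and Tamer, 2010; Ma and Wang, 2020). We know of no result that determines the minimax rate when the dimension is proportional to $n$ and the outcome regression is unrestricted.

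We make three contributions. First, we prove consistency and asymptotic normality with unbounded weights and $q\approx\kappa n$ covariates. Consistency holds for all $\rho,\kappa<1$. Normality, with a consistent variance estimator, holds when
$$(1-\rho^2)(1-\kappa)>3/4. \tag{1}$$
Second, for $\kappa>0$ we show that (1) is necessary for root-$n$ estimation by any method. Third, we find the minimax exponent at every $(\rho,\kappa)\in(0,1)^2$. The price is a parametric treatment model, the one in equation (18) of Chen and Zhou (2022). Our results therefore do not contain the nonparametric theory of Ai et al. (2021).

Section 2 gives motivating examples, and Section 3 constructs the weights. Section 4 states the main theorems, Section 5 treats inference, and Section 6 concludes. Proofs are in the Appendix.

## 2 MOTIVATING EXAMPLES

Theorem 1 of Chen and Zhou (2022) needs an additional model assumption, even in fixed dimension. Let $(T,X)$ have density $\{1+t(3x^2-1)/4\}/4$ on $[-1,1]^2$, let $Y(t)=3X^2-1$, and fit the effect function $\theta t$. The true weights are bounded above and away from zero, and $\theta^*=0$. The balanced functions $T$, $X$ and $TX$ already have mean zero, so the entropy weights are asymptotically uniform. The estimator thus converges to $E(TY)/E(T^2)=1/5$.

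The usual remedy is a Gaussian linear treatment model, but its weights are unbounded. Suppose $(T,X)$ is Gaussian with largest canonical correlation $\rho$. A Gaussian integral shows that $w=f(T)/f(T\mid X)$ has a finite moment of order $k>1$ exactly when $k\rho<1$.

Dimension creates a second difficulty. Take $\rho^2=0.1$ and a bounded outcome. The true weights then give a root-$n$ estimator in any dimension. When the weights are unknown, our results show that the root-$n$ rate survives exactly when $\kappa<1/6$. At $\kappa=1/2$, the best possible rate is about $n^{-0.34}$.

## 3 CONDITIONAL WEIGHTING FOR MULTIVARIATE TREATMENTS

### 3.1 Notation and assumptions

We observe independent copies $O_1,\dots,O_n$ of $O=(T,X,Y)\in\mathbb R^p\times\mathbb R^q\times\mathbb R$. The dimension $p$ is fixed, while $q$ and the law of $O$ may depend on $n$. Constants $c,C$ do not depend on $n$. We write $\varphi(\cdot\,;A)$ for the $N(0,A)$ density, $\varphi=\varphi(\cdot\,;I)$, and $\bar F(t,x)=E\{F(O)\mid T=t,X=x\}$. Let $\mathbf X$ be the $n\times q$ covariate matrix, and put
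$$S_i=\sum_{j\le i}X_jX_j',\qquad h_i=X_i'S_i^{-1}X_i .$$

**Assumption 1 (Ignorability).** The potential outcomes satisfy $Y=Y(T)$ and $T\perp Y(t)\mid X$ for all $t$.

**Assumption 2 (Treatment model).** $T=M+\epsilon$, where $M=B'X$ and $\epsilon\sim N(0,\Sigma)$ is independent of $X$. The eigenvalues of $\Sigma$ lie in $[1/C,C]$. For some $\rho\in(0,1)$ and $\tau^2=\rho^2/(1-\rho^2)$,
$$E\exp(u'\Sigma^{-1/2}M)\le\exp(\tau^2|u|^2/2)\quad\text{for all }u\in\mathbb R^p.$$

**Assumption 3 (Dimension).** $q/n\to\kappa\in[0,1)$. For each $a\in(\kappa,1)$, the matrix $S_{\lfloor an\rfloor}$ is invertible with probability tending to one, and $\max_{an<i\le n}|h_i-q/i|\to_p0$.

The matrices $B,\Sigma$ and the law of $X$ are unknown, and $X$ need not be Gaussian. If $X$ is centered, nonsingular and Gaussian, the inequality in Assumption 2 says that all canonical correlations are at most $\rho$. The leverage condition in Assumption 3 then holds because $h_i\sim\mathrm{Beta}(q/2,(i-q)/2)$.

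### 3.2 Conditional weights

Although $M$ cannot be estimated consistently, the law of the treatments given the sufficient statistics is known. Rosenbaum (1987) used such conditioning to weight a binary treatment, and Huang and Janson (2020) used it for variable selection. We condition sequentially, as in O'Reilly and Quesenberry (1973), so that the weighted terms form a martingale.

Regress $T_1,\dots,T_i$ on $X_1,\dots,X_i$ by least squares. Let $\hat B_i$ be the coefficient matrix, let $\hat\Sigma_i$ be the residual covariance with divisor $d_i=i-q$, and put $\hat M_i=\hat B_i'X_i$. With $\hat\Sigma_T=n^{-1}\sum_{j\le n}T_jT_j'$, define
$$\hat w_i=\frac{\hat\nu(T_i)}{\hat f_i(T_i)},\qquad \hat\nu=\varphi(\cdot\,;\hat\Sigma_T),\qquad \hat f_i(t)=\varphi\big(t-\hat M_i;(1-h_i)\hat\Sigma_i\big). \tag{2}$$
Let $\mathcal G_i$ be generated by $\mathbf X$, $\sum_{j\le i}X_jT_j'$, $\sum_{j\le i}T_jT_j'$ and $(O_j)_{j>i}$. Then $\mathcal G_i\subset\mathcal G_{i-1}$, and the functions $\hat\nu$ and $\hat f_i$ are $\mathcal G_i$-measurable.

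**Proposition 1.** Suppose Assumption 2 holds, $S_i$ is invertible, $h_i<1$ and $d_i\ge p+2$. Put $R_i(t)=\{(1-h_i)\hat\Sigma_i\}^{-1/2}(t-\hat M_i)$. Given $\mathcal G_i$, the treatment $T_i$ has density $\hat f_i\delta_i$, where
$$0\le\delta_i(t)\le C,\qquad |\delta_i(t)-1|\le C(1+|R_i(t)|^4)/d_i .$$
Consequently, whenever $\hat w_iF(O_i)$ is conditionally integrable,
$$E\{\hat w_iF(O_i)\mid\mathcal G_i\}=\int\hat\nu(t)\bar F(t,X_i)\delta_i(t)\,dt. \tag{3}$$

Thus the weights balance arbitrary functions in conditional expectation, up to an error of order $1/n$. They need not converge to the true weights.

### 3.3 Causal effect estimation

Let $\Sigma_T=E(TT')$ and $\nu=\varphi(\cdot\,;\Sigma_T)$. Let $Q$ be the law under which $T\sim\nu$ is independent of $X$, while the laws of $X$ and of $Y$ given $(T,X)$ are unchanged. For an effect function $s(t;\theta)$ with $\theta\in\Theta\subset\mathbb R^J$ and $J$ fixed, the target is
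$$\theta^*=\arg\min_\theta\int E\{Y(t)-s(t;\theta)\}^2\nu(t)\,dt=\arg\min_\theta E_Q\{Y-s(T;\theta)\}^2 .$$
The second equality follows from Assumption 1. This is the parameter of Chen and Zhou (2022) whenever $T$ is Gaussian. It is also their parameter, for any covariate law, whenever the effect function is correctly specified.

Fix $a\in(\kappa,1)$, and put $n_0=\lfloor an\rfloor$, $\mathcal I=\{n_0+1,\dots,n\}$ and $N=n-n_0$. The estimator is
$$\hat\theta=\arg\min_{\theta\in\Theta}\sum_{i\in\mathcal I}\hat w_i\{Y_i-s(T_i;\theta)\}^2. \tag{4}$$

## 4 LARGE SAMPLE PROPERTIES

Dots denote derivatives in $\theta$. We need two regularity conditions.

**Assumption 4.** $E(Y^4\mid T,X)\le(1+|T|)^CL(X)$, where $L\ge1$ and $\sup_nEL(X)^k<\infty$ for every $k$.

**Assumption 5.**

(i) $\Theta$ is compact and convex, and $s$ is three times continuously differentiable in $\theta$. The function $s$ and these derivatives are bounded by $C(1+|t|)^C$.

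(ii) $\theta^*$ stays away from the boundary of $\Theta$. For each $\varepsilon>0$, the population criterion on $\{|\theta-\theta^*|\ge\varepsilon\}$ exceeds its minimum by an amount bounded away from zero.

(iii) The matrix $U=E_Q\{\dot s\dot s'-(Y-s)\ddot s\}$, evaluated at $\theta^*$, satisfies $U\succeq cI$.

Assumption 4 restricts only the size of the outcome. Its regression may be discontinuous and may involve every covariate. Assumption 5 is the usual condition for nonlinear least squares, imposed uniformly in $n$.

To describe the variance, let $F^*=\{Y-s(T;\theta^*)\}\dot s(T;\theta^*)$ and $\mathrm{sc}(t)=\frac12\mathrm{vec}(\Sigma_T^{-1}tt'\Sigma_T^{-1}-\Sigma_T^{-1})$. With $\xi\sim N(0,\Sigma)$ independent of $X$, define
$$W=\frac1N\sum_{i\in\mathcal I}E\int\frac{\nu(t)^2\,\overline{F^*F^{*\prime}}(t,X)}{\varphi\big(t-M-\sqrt{q/i}\,\xi;\,(1-q/i)\Sigma\big)}\,dt,$$
$$\Delta=E_Q\{F^*\mathrm{sc}(T)'\},\qquad K=E_Q\{F^*\mathrm{vec}(MM')'\},\qquad \Xi=\mathrm{Var}\{\mathrm{vec}(TT')\},$$
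$$V=U^{-1}\Big(\frac nNW+\Delta\Xi\Delta'+K\Delta'+\Delta K'\Big)U^{-1}. \tag{5}$$
If the effect function is correctly specified, then $\Delta=0$.

**Theorem 1.** Suppose Assumptions 1–5 hold.

(i) For every $a\in(\kappa,1)$, $\hat\theta-\theta^*\to_p0$.

(ii) Suppose (1) holds, and take $a<1$ with $(1-\rho^2)(1-\kappa/a)>3/4$. Then $V=O(1)$ and $\hat\theta-\theta^*=O_p(n^{-1/2})$. If also $V\succeq cI$, then
$$\sqrt n\,V^{-1/2}(\hat\theta-\theta^*)\to_dN(0,I_J).$$

For the converse, take $s(t;\theta)=\theta't$. Let $\mathcal P_n$ consist of the laws with the following properties: $(T,X)$ is centered, nonsingular and Gaussian; its canonical correlations are at most $\rho$; the eigenvalues of $\Sigma$ lie in $[1/2,2]$; and $|Y|\le1$. Define
$$\mathcal R_n(\varepsilon)=\inf_{\check\theta}\sup_{P\in\mathcal P_n}P(|\check\theta-\theta^*|\ge\varepsilon),$$
where the infimum is over all estimators, including randomized ones.

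**Theorem 2.** Let $\rho\in(0,1)$ and $q/n\to\kappa\in(0,1)$. Let $\gamma^*$ be the unique solution in $(0,1)$ of
$$\frac{\tanh(\gamma\eta)}{\tanh\eta}=\frac{(1-\gamma)(1-\rho^2)}{1-\gamma+\rho^2},\qquad\text{where }\eta>0,\quad\cosh\eta=1+\frac{\kappa}{(1-\kappa)\rho^2}. \tag{6}$$
Then $\gamma^*>1/2$ if and only if (1) holds. Moreover:

(i) For each $\gamma<\min(\gamma^*,1/2)$, there is a weighting estimator with $\tilde\theta-\theta^*=O_p(n^{-\gamma})$ whenever Assumptions 1–3 hold and $|Y|\le1$.

(ii) For each $\gamma>\min(\gamma^*,1/2)$, $\liminf_n\mathcal R_n(n^{-\gamma})>0$.

(iii) If (1) fails, there is $c>0$ such that $\liminf_n\mathcal R_n(K_0n^{-1/2})\ge c$ for every $K_0>0$.

Every sequence of laws in $\mathcal P_n$ satisfies Assumptions 2–5 when $\Theta$ is a large ball. The upper bounds are therefore uniform over $\mathcal P_n$. Hence the minimax rate is
$$n^{-\min(\gamma^*,\,1/2)+o(1)},$$
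and root-$n$ estimation is possible exactly when (1) holds.

Condition (1) has a simple reading. For Gaussian data with largest canonical correlation $\rho$, the largest squared *sample* canonical correlation converges to $1-(1-\rho^2)(1-\kappa)$. The condition asks that this limit be below $1/4$. Correlation produced by overfitting thus counts toward the threshold in the same way as true confounding.

Equation (6) also gives $\tanh(\gamma^*\eta)\le1-\rho^2$, so $\gamma^*\to0$ as $\kappa\to1$. Appending independent noise covariates cannot make the problem easier. Therefore no polynomial rate is attainable when $q\ge n$.

## 5 VARIANCE ESTIMATION AND CONFIDENCE INTERVAL

### 5.1 Variance estimation

Let $\hat F_i=\{Y_i-s(T_i;\hat\theta)\}\dot s(T_i;\hat\theta)$. Let $\hat W$, $\hat\Delta$, $\hat K$ and $\hat U$ be the averages over $\mathcal I$ of
$$\hat w_i^2\hat F_i\hat F_i',\qquad \hat w_i\hat F_i\,\mathrm{sc}(T_i)',\qquad \hat w_i\hat F_i\,\mathrm{vec}(\hat M_i\hat M_i')',\qquad \hat w_i\{\dot s\dot s'-(Y_i-s)\ddot s\},$$
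with $(\hat\theta,\hat\Sigma_T)$ in place of $(\theta^*,\Sigma_T)$. Let $\hat\Xi$ be the sample covariance of $\mathrm{vec}(T_iT_i')$. Substituting these matrices in (5) defines $\hat V$. Appendix A.3.1 shows that $\hat V-V\to_p0$ under the conditions of Theorem 1(ii).

### 5.2 Confidence interval

If in addition $V\succeq cI$, the interval $\hat\theta_j\pm1.96(\hat V_{jj}/n)^{1/2}$ has limiting coverage $95\%$ for $\theta_j^*$. No outcome regression is fitted at any stage.

## 6 CONCLUSION AND DISCUSSION

A correct Gaussian treatment model supports inference with proportionally many covariates, whatever the outcome regression. Condition (1) gives the full range in which the root-$n$ rate is possible, and (6) gives the rate outside it.

Several questions remain. Estimator (4) uses only a fraction $1-a$ of the outcomes, and we do not claim that its variance is optimal. Both estimators are tuned with a bound on $\rho$. The factor $n^{o(1)}$ is not determined. Finally, the lower bound concerns the projection parameter with an unknown covariate covariance. Knowing that covariance, or knowing that the effect function is correct, may permit faster rates.

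## APPENDIX

### A.1 Proof of Proposition 1

Condition on $\mathbf X$ and write $d=d_i$. The residual matrix of the $i$th regression is $AG$, where the $d$ orthonormal columns of $A$ span the residual space. The $d$ rows of $G$ are independent $N(0,\Sigma)$ vectors, independent of $\hat B_i$. By rotation invariance, $G(G'G)^{-1/2}$ is a uniform orthonormal $p$-frame, independent of $G'G$. Row $i$ of $A$ has squared norm $1-h_i$.

Hence, given $\mathcal G_i$, the vector $R_i(T_i)/\sqrt d$ is distributed as $p$ coordinates of a uniform unit vector in $\mathbb R^d$. The density of $R_i(T_i)$ divided by $\varphi$ is
$$\delta(y)=c_d(1-|y|^2/d)_+^{(d-p-2)/2}e^{|y|^2/2},\qquad c_d=\frac{\Gamma(d/2)}{\Gamma((d-p)/2)(d/2)^{p/2}}=1+O(1/d).$$
Since $\log(1-x)\le-x$, we have $\delta\le c_de^{(p+2)/2}$. For $|y|^4\le d$, a Taylor expansion gives $|\delta-1|\le C(1+|y|^4)/d$. For $|y|^4>d$, the same inequality follows from boundedness. Finally, the law of $Y_i$ given $(\mathcal G_i,T_i)$ is its law given $(T_i,X_i)$. This proves (3). ∎

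We will also use the recursive residuals of Brown et al. (1975). Given $\mathbf X$ with $S_{n_0}$ invertible, the vectors $Z_i=(T_i-\hat M_i)/\sqrt{1-h_i}$, $i\in\mathcal I$, are independent $N(0,\Sigma)$, and
$$\hat M_i-M_i=\epsilon_i-\sqrt{1-h_i}\,Z_i,\qquad \hat B_{i-1}'X_i-M_i=\epsilon_i-Z_i/\sqrt{1-h_i}. \tag{7}$$

### A.2 Derivation of the exponent

Both bounds in Theorem 2 reduce to a scalar inverse problem. We solve it by spectral truncation and a modulus of continuity argument, in the manner of Donoho (1994).

Put $\ell=\kappa/(1-\kappa)$. The *scalar model with parameters $(\rho,\ell)$* is
$$M\sim N(0,\tau^2),\qquad T=M+\epsilon,\qquad \tilde M=M+\sqrt\ell\,\xi,$$
where $M,\epsilon,\xi$ are independent and $\epsilon,\xi$ are standard normal. Define
$$z=\frac T{\sqrt{1+\tau^2}},\qquad u=\frac{M-\rho^2T}\rho,\qquad v=\frac{\tilde M-\rho^2T}{\sqrt{\rho^2+\ell}}.$$
These variables are standard normal, $z$ is independent of $(u,v)$, and $r=\mathrm{corr}(u,v)$ satisfies $r^2=1/\cosh\eta$. If $T$ and $M$ are instead drawn independently from their marginal laws, then $(z,u)$ has density
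$$\pi(z,u)=\varphi(z)\varphi(u+\tau z;1+\tau^2).$$

Let $\mathsf h_0,\mathsf h_1,\dots$ be the Hermite functions, a uniformly bounded orthonormal basis of $L_2(\mathbb R)$. For $0<y<1$, Mehler's formula states that
$$\sum_ky^k\mathsf h_k(x)\mathsf h_k(x')=\frac1{\sqrt{\pi(1-y^2)}}\exp\Big\{-\frac{1-y}{1+y}\frac{(x+x')^2}4-\frac{1+y}{1-y}\frac{(x-x')^2}4\Big\}. \tag{8}$$
With $\omega=\coth\eta$, put
$$\psi_k(u)=\omega^{1/4}\mathsf h_k(\sqrt\omega\,u),\qquad \tilde\psi_k(v)=E\{\psi_k(u)\mid v\},$$
$$\pi_k(z)=\int\pi(z,u)\psi_k(u)\,du,\qquad \Lambda(z,k)=z^2/2+k\eta .$$

**Lemma 1.** Let $c_0=(e^{-\eta}\cosh\eta/2\pi)^{1/2}$ and $\alpha=(1-\rho^2)\tanh\eta$. Then
$$\varphi(u)E\{\tilde\psi_k(v)\mid u\}=c_0e^{-k\eta}\psi_k(u),\qquad E(\tilde\psi_j\tilde\psi_k)=c_0e^{-k\eta}1\{j=k\}. \tag{9}$$
If $0\le\tanh(\gamma\eta)<\alpha$, then
$$\sum_ke^{2\gamma\Lambda(z,k)}\pi_k(z)^2=c(\gamma)e^{-\zeta(\gamma)z^2},\qquad \zeta(\gamma)=1-\gamma-\frac{\rho^2\tanh(\gamma\eta)}{\alpha-\tanh(\gamma\eta)}, \tag{10}$$
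where $c(\gamma)>0$ is continuous in $(\gamma,\rho,\ell)$. The function $\zeta$ is strictly decreasing and has a simple zero at $\gamma^*$.

*Proof.* Let $u'$ be a conditionally independent copy of $u$ given $v$. The pair $(u,u')$ is standard bivariate normal with correlation $r^2$. By (8) with $y=e^{-\eta}$, its density is $c_0\sum_ke^{-k\eta}\psi_k(u)\psi_k(u')$. Integrating against $\psi_k(u')$, and then against $\psi_j(u)$, gives (9).

In the variable $x=\sqrt\omega\,u$, the function $\pi$ is a constant multiple of $\varphi(z)e^{-\alpha(x-x_0)^2/2}$, where $\alpha x_0^2=\rho^2z^2$. Integrate (8) against two copies of this function, using the coordinates $(x\pm x')/\sqrt2$. The result is
$$\sum_ky^k\pi_k(z)^2=\frac c{\sqrt{(1+\alpha)^2-y^2(1-\alpha)^2}}\exp\Big\{-z^2-\frac{\rho^2z^2(1-y)}{1+\alpha-y(1-\alpha)}\Big\}.$$
The right side is analytic for $|y|<(1+\alpha)/(1-\alpha)$, so the identity holds throughout that disk. Taking $y=e^{2\gamma\eta}$ gives (10). On its domain, $\zeta$ falls from $1$ to $-\infty$ with derivative below $-1$, and $\zeta(\gamma)=0$ rearranges to (6). ∎

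On $[0,1]$, the left side of (6) increases from $0$ to $1$, and the right side decreases to $0$. Thus $\gamma^*$ is unique and continuous in $(\rho,\ell)$. At $\gamma=1/2$ the two sides are $1/(1+r^2)$ and $(1-\rho^2)/(1+2\rho^2)$. Hence $\gamma^*>1/2$ exactly when $3(\rho^2+\ell)<1-\rho^2$, which is (1).

### A.3 Large sample properties

#### A.3.1 Proof of Theorem 1

The weights are invariant under invertible linear maps of $T$, so we take $\Sigma=I$. Then $I\preceq\Sigma_T\preceq(1+\tau^2)I$. Sums run over $\mathcal I$. Put $\varrho^2=1-(1-\rho^2)(1-\kappa/a)$.

*Step 1: moments.* Fix $k\in(1,4]$ with $k\varrho<1$. This inequality is equivalent to
$$\frac{1-\kappa/a}{k-1}-\frac{1+\tau^2}k>\tau^2+\frac\kappa a .$$
We can therefore choose $\bar h>\kappa/a$, $\bar v<1-\bar h$ and $\bar\sigma^2>1+\tau^2$ such that
$$\varsigma:=\bar v/(k-1)-\bar\sigma^2/k>\tau^2+\bar h .$$

Let $\chi_i$ indicate that $S_{n_0}$ is invertible, $h_i\le\bar h$, $\|\hat\Sigma_i-I\|\le n^{-1/3}$ and $\|\hat\Sigma_T-\Sigma_T\|\le n^{-1/3}$. It is $\mathcal G_i$-measurable. We have $d_i\ge cn$ and $\hat\Sigma_T-\Sigma_T=O_p(n^{-1/2})$. By Assumption 3 and Wishart tail bounds, all the $\chi_i$ equal one with probability tending to one. We replace $\hat w_i$ by $\chi_i\hat w_i$ from now on.

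For every fixed $j$ and all large $n$, on $\{\chi_i=1\}$,
$$\int(1+|t|+|\hat M_i|)^j\hat\nu^k\hat f_i^{1-k}dt\le C\int\exp\Big\{-\frac{k|t|^2}{2\bar\sigma^2}+\frac{(k-1)|t-\hat M_i|^2}{2\bar v}\Big\}dt\le Ce^{|\hat M_i|^2/(2\varsigma)}. \tag{11}$$
Given $\mathbf X$, we have $\hat M_i\sim N(M_i,h_iI)$. Hence $E[1\{h_i\le\bar h\}e^{u'\hat M_i}]\le e^{(\tau^2+\bar h)|u|^2/2}$. Averaging over $u\sim N(0,I/\varsigma')$ bounds $E[1\{h_i\le\bar h\}e^{|\hat M_i|^2/(2\varsigma')}]$ for every $\varsigma'>\tau^2+\bar h$. By Hölder's inequality, for every fixed $j$ the envelopes
$$1\{h_i\le\bar h\}L(X_i)^je^{|\hat M_i|^2/(2\varsigma)} \tag{12}$$
are bounded in $L_{1+\varepsilon}$ for some $\varepsilon>0$.

Call $F$ *admissible* if $E(|F|^4\mid T,X)\le C(1+|T|)^CL(X)^C$, and write $F_i=F(O_i)$. For such $F$, Proposition 1, (11) and (12) give
$$E\{|\hat w_iF_i|^k(1+|\hat M_i|)^j\}\le C. \tag{13}$$

*Step 2: expansion and consistency.* Put $D_i=\hat w_iF_i-E(\hat w_iF_i\mid\mathcal G_i)$. These are martingale differences as $i$ decreases. Let $b(x)=\int\nu(t)\bar F(t,x)\,dt$, so that $Eb(X)=E_QF$.

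On $\{\chi_i=1\}$, replacing $\delta_i$ by $1$ in (3) costs at most $Cn^{-1}L(X_i)^C(1+|\hat M_i|^4)$. A second-order expansion of $\hat\nu$ in $\hat\Sigma_T$ then gives
$$\frac1N\sum\hat w_iF_i=\frac1N\sum D_i+\frac1N\sum b(X_i)+E_Q\{F\,\mathrm{sc}(T)'\}\mathrm{vec}(\hat\Sigma_T-\Sigma_T)+O_p(n^{-1}). \tag{14}$$
For $1<k\le2$, the von Bahr–Esseen inequality states that $E|\sum D_i|^k\le C\sum E|D_i|^k$. Since $\varrho<1$, some such $k$ is allowed in Step 1. Therefore
$$N^{-1}\sum\hat w_iF_i-E_QF\to_p0\quad\text{for every admissible }F. \tag{15}$$

Apply (15) to $s(T;\theta)^2-2Ys(T;\theta)$ on a finite net of $\Theta$. Apply it also to the Lipschitz envelope $C(1+|Y|)(1+|T|)^C$ of these functions. As the weights are nonnegative, the convergence is uniform on $\Theta$. Assumption 5(ii) now proves part (i).

*Step 3: a law of large numbers.* Let $\Gamma(x,h,m)$ be defined for $0\le h\le\bar h$ and bounded by $CL(x)^Ce^{|m|^2/(2\varsigma)}$ for some $\varsigma>\tau^2+\bar h$. Suppose it is Lipschitz in $(h,m)$, uniformly on each set $\{L(x)+|m|\le K_0\}$. We claim that
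$$\frac1N\sum\Gamma(X_i,h_i,\hat M_i)-\frac1N\sum E\,\Gamma\big(X,q/i,M+\sqrt{q/i}\,\xi\big)\to_p0. \tag{16}$$
The envelopes (12) are uniformly integrable, and so are their analogues for the second sum. We may therefore multiply $\Gamma$ by $1\{L\le K_0\}$ and by a Lipschitz cutoff in $m$. This makes $\Gamma$ bounded and Lipschitz.

By (7), the stacked vector $(\hat M_i)_{i\in\mathcal I}$ is Gaussian given $\mathbf X$, with covariance of norm at most $4$. The Gaussian Poincaré inequality shows that the first average has conditional variance $O(1/N)$. The conditional mean of its $i$th term is $E_\xi\Gamma(X_i,h_i,M_i+\sqrt{h_i}\,\xi)$, which is uniformly Hölder continuous in $h_i$. Assumption 3 allows us to replace $h_i$ by $q/i$. The resulting terms are independent and bounded, which proves (16).

*Step 4: normality.* Now $\varrho<1/2$. Choose the constants in Step 1 to work both for $k=2$ and for some $k>2$. Take $F=F^*$, so that $Eb(X)=0$, and let
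$$\Gamma(x,h,m)=\int\frac{\nu(t)^2\,\overline{FF'}(t,x)}{\varphi(t-m;(1-h)I)}\,dt .$$
The integral bound in (11) shows that $\Gamma$ satisfies the conditions of Step 3 and that $W=O(1)$.

By Proposition 1, the mean value theorem and (11), $E(\hat w_i^2F_iF_i'\mid\mathcal G_i)$ differs from $\chi_i\Gamma(X_i,h_i,\hat M_i)$ by at most $Cn^{-1/3}$ times an envelope (12). Similarly, $E(\hat w_iF_i\mid\mathcal G_i)-\chi_ib(X_i)$ is $O(n^{-1/3})$ in $L_2$. Thus (16) gives
$$N^{-1}\sum E(D_iD_i'\mid\mathcal G_i)=W-E(bb')+o_p(1).$$
Bound (13) with $k>2$ gives Lyapunov's condition. Apply the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) conditionally on $\mathcal G_n$, along subsequences on which $W-E(bb')$ converges. For each fixed vector $e$, it yields
$$E\Big[\exp\Big(\mathrm i\,e'N^{-1/2}\sum D_i\Big)\Bigm|\mathcal G_n\Big]-\exp\big[-e'\{W-E(bb')\}e/2\big]\to_p0 .$$

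The second and third terms in (14) are $\mathcal G_n$-measurable, so they are asymptotically independent of the first. Together they are a normalized sum of independent centered vectors with bounded fourth moments. After multiplication by $\sqrt N$, their variance is
$$E(bb')+(N/n)(\Delta\Xi\Delta'+K\Delta'+\Delta K').$$
Here we used $E\{b(X)\mathrm{vec}(TT')'\}=K$, which holds because $E(TT'\mid X)=MM'+I$ and $Eb=0$. It follows that $\sqrt n\,N^{-1}\sum\hat w_iF_i$ is asymptotically normal with variance $UVU$.

Finally, expand the first-order condition of (4) at $\theta^*$. By (15), part (i) and Assumption 5(i),
$$\{U+o_p(1)\}(\hat\theta-\theta^*)=N^{-1}\sum\hat w_iF_i .$$
This proves part (ii).

*Step 5: variance estimation.* First use the true $\theta^*$ in $\hat F_i$ and $\hat U$, and the true $\Sigma_T$ in $\mathrm{sc}$. Then $\hat U$ and $\hat\Delta$ are consistent by (15), and $\hat\Xi$ is consistent by the law of large numbers.

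By (13), the summands of $\hat W$ and $\hat K$ have bounded moments of an order above one. The von Bahr–Esseen inequality lets us replace them by their conditional means given $\mathcal G_i$. Step 4 then gives $\hat W-W\to_p0$. For $\hat K$, apply (16) with $\Gamma=b(x)\mathrm{vec}(mm')'$ and use $Eb=0$.

Substituting $\hat\theta$ and $\hat\Sigma_T$ changes each average by $o_p(1)$, by Assumption 5(i) and (13). Hence $\hat V-V\to_p0$. ∎

#### A.3.2 Proof of Theorem 2(i)

We use a standard Gaussian variance inequality and include its proof.

**Lemma 2.** Let $G_1,\dots,G_N$ be jointly Gaussian vectors. Suppose each has covariance at least $cI$ and their joint covariance has norm at most $C$. Then $\mathrm{Var}\sum f_i(G_i)\le(C/c)\sum\mathrm{Var}f_i(G_i)$ for square-integrable $f_i$.

*Proof.* Write $G_i-EG_i=A_i\xi$ with $\xi$ standard Gaussian. Let $P_i$ project onto the row space of $A_i$. Then $\sum P_i\preceq c^{-1}\sum A_i'A_i\preceq(C/c)I$.

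On the Wiener chaos of order $k\ge1$, conditioning on $G_i$ acts as $P_i^{\otimes k}\preceq P_i\otimes I$. So every centered $f$ satisfies $\sum\|E(f\mid G_i)\|_2^2\le(C/c)\|f\|_2^2$. Center the $f_i$ and take $f=\sum f_i$. The claim follows by applying Cauchy–Schwarz to $\|f\|_2^2=\sum E\{f_iE(f\mid G_i)\}$. ∎

*Step 1: the weight function.* We may assume $\gamma>0$. By continuity, choose $\bar\rho>\rho$ and $\bar\ell>\ell$ whose exponent exceeds some $\gamma_1>\gamma$. Take $p$ independent copies of the scalar model with parameters $(\bar\rho,\bar\ell)$. For a multi-index $k$ with sum $|k|$, define $\psi_k$, $\tilde\psi_k$ and $\pi_k$ as products, and let $\Lambda=|z|^2/2+|k|\eta$. By (10),
$$|\pi_k(z)|\le Ce^{-\gamma_1\Lambda(z,k)}. \tag{17}$$
With $(z,v)$ the coordinates of $(t,\tilde m)$, define
$$A_n(t,\tilde m)=\sum_{k:\ \Lambda(z,k)\le\log n}\frac{e^{|k|\eta}\,\pi_k(z)\,\tilde\psi_k(v)}{c_0^p\,\varphi(z)} .$$
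There are $O(\log^pn)$ terms, each of size $O(n)$, so $|A_n|\le Cn^2$. Put
$$\bar\varphi=\varphi(\cdot\,;\bar\tau^2I),\qquad \bar f=\varphi(\cdot\,;(1+\bar\tau^2)I),\qquad p_m(t,\tilde m)=\varphi(t-m)\varphi(\tilde m-m;\bar\ell I).$$
We claim that, for every $m$,
$$\iint A_n^2p_m\le\frac{Cn^{1-2\gamma}}{\bar\varphi(m)},\qquad \int\Big|\int A_np_m\,d\tilde m-\bar f(t)\Big|dt\le\frac{Cn^{-\gamma}}{\bar\varphi(m)}. \tag{18}$$

In the product model, (9) and (17) give
$$EA_n^2=C\sum_k\int_{\Lambda\le\log n}e^\Lambda\pi_k^2\,dz\le Cn^{1-2\gamma}.$$
The conditional density of $M$ given $(T,\tilde M)$ is bounded. Hence $\bar\varphi(m)p_m$ is at most a constant times the density of $(T,\tilde M)$. This proves the first bound.

Next, (9) shows that $\bar\varphi(m)\{\bar f(t)-\int A_np_m\,d\tilde m\}$ equals a constant Jacobian times $\sum_{k:\Lambda>\log n}\pi_k(z)\psi_k(u)$. The series converges uniformly in $u$, so this holds at every point. The $\psi_k$ are uniformly bounded, and (17) gives $\sum_k\int_{\Lambda>\log n}|\pi_k|\,dz\le Cn^{-\gamma}$. This proves the second bound.

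*Step 2: the estimator.* Choose $a\in(\kappa,1)$ with $\kappa/(a-\kappa)<\bar\ell$. Put $\ell_i=h_i/(1-h_i)=X_i'S_{i-1}^{-1}X_i$ and $\hat\Sigma=\hat\Sigma_{n_0}$. With independent auxiliary vectors $\xi_i\sim N(0,I)$, define
$$\tilde M_i=\hat\Sigma^{-1/2}\hat B_{i-1}'X_i+(\bar\ell-\ell_i)_+^{1/2}\xi_i,$$
$$\tilde w_i=\frac{A_n(\hat\Sigma^{-1/2}T_i,\tilde M_i)\,\hat\nu(T_i)}{\varphi(T_i;(1+\bar\tau^2)\hat\Sigma)},\qquad \tilde\theta=\hat\Sigma_T^{-1}\frac1N\sum_{i\in\mathcal I}\tilde w_iT_iY_i .$$
These weights may be negative.

*Step 3: its error.* Work on the $\mathbf X$-measurable event that $S_{n_0}$ is invertible and $\max_{\mathcal I}\ell_i\le\bar\ell$. Its probability tends to one. On it, $\hat\Sigma$ is independent of $(\mathbf X,\hat B_{n_0},(O_i)_{i\in\mathcal I})$.

Condition on a value of $\hat\Sigma$ within $K_0n^{-1/2}$ of $\Sigma$. For large $K_0$, the excluded values have arbitrarily small probability. Change coordinates so that $\hat\Sigma=I$ and $\Sigma=I+O(n^{-1/2})$. Since $\bar\tau>\tau$, Assumption 2 gives $E\{1/\bar\varphi(M)\}\le C$. It also shows that $F=TY\nu(T)/\bar f(T)$ is bounded, as is its derivative in $\Sigma_T$ near the true value.

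Given $\mathbf X$, the pair $(T_i,\tilde M_i)$ is Gaussian with mean $(M_i,M_i)$ and covariance $\mathrm{diag}\{\Sigma,\ \ell_i\Sigma+(\bar\ell-\ell_i)I\}$. Its chi-squared divergence from $p_{M_i}$ is $O(1/n)$. Its density is at most $2p_{M_i}$ outside an event of probability $Ce^{-c\sqrt n}$. Write $A_{ni}=A_n(T_i,\tilde M_i)$ and $b(x)=\int t\,\bar Y(t,x)\nu(t)\,dt$. Then (18), the bound $|A_n|\le Cn^2$ and Cauchy–Schwarz yield
$$E(A_{ni}^2\mid\mathbf X)\le\frac{Cn^{1-2\gamma}}{\bar\varphi(M_i)},\qquad |E(A_{ni}F_i\mid\mathbf X)-b(X_i)|\le\frac{Cn^{-\gamma}}{\bar\varphi(M_i)} .$$

Split $Y_i$ into $\bar Y(T_i,X_i)$ and an error. The terms containing the errors are uncorrelated. By (7), the joint covariance of the pairs $(T_i,\tilde M_i)$ has bounded norm, so Lemma 2 applies to the other terms. The conditional variance of $N^{-1}\sum A_{ni}F_i$ is therefore $O_p(n^{-2\gamma})$. As $b$ is bounded,
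$$N^{-1}\sum A_{ni}F_i=E_Q(TY)+O_p(n^{-\gamma}).$$
Replacing $\nu$ by $\hat\nu$ costs $O_p(n^{-1/2})N^{-1}\sum|A_{ni}|=O_p(n^{-\gamma})$. Since $\theta^*=\Sigma_T^{-1}E_Q(TY)$, part (i) follows. ∎

#### A.3.3 Proof of Theorem 2(ii) and (iii)

Take the scalar model with parameters $\rho_0\in[\rho/2,\rho)$ and $\ell_0\in[\ell/2,\ell)$. Let $\tau_0$ and $\gamma_0$ be the corresponding values of $\tau$ and $\gamma^*$. For a bounded function $\lambda(t,m)$, also viewed as a function of $(z,u)$, put
$$G_\lambda=E\{\lambda(T,M)\mid T,\tilde M\},\qquad \mathcal J(\lambda)=\iint z\,\lambda\,\pi\,dz\,du .$$
The next lemma transfers a hard scalar perturbation to the full problem.

**Lemma 3.** There are $\delta,c>0$, depending only on $(\rho,\kappa)$, with the following property. Suppose $\|\lambda_n\|_\infty\le\delta$, $nEG_{\lambda_n}^2\le1$ and $\sqrt n\,\mathcal J(\lambda_n)/\|\lambda_n\|_\infty\to\infty$. Then $\liminf_n\mathcal R_n(c\mathcal J(\lambda_n))\ge c$.

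*Proof.* Write $\lambda=\lambda_n$. Let $\Sigma=I$ and $B=(\beta,0,\dots,0)$. The last $p-1$ treatments are independent noise, so we may take $p=1$.

*Step 1: the prior.* We let the covariate covariance depend on the coefficient vector, a device also used by Verzelen and Gassiat (2018) and Lu (2026). Put $g=\tau_0^2n/q$. Draw $\beta\in\mathbb R^q$ from the density proportional to $(1+|\beta|^2/g)^{-n/2}$, which is integrable because $q<n$. Given $\beta$, let
$$X\sim N\big(0,(I+\beta\beta'/g)^{-1}\big).$$
The determinant in the likelihood cancels the prior. The joint density of $(\beta,\mathbf X)$ is thus proportional to
$$\exp\{-\mathrm{tr}(\mathbf X'\mathbf X)/2-|\mathbf X\beta|^2/(2g)\}.$$
Given $\mathbf X$, the vector $\mathbf m=\mathbf X\beta$ is therefore centered Gaussian on the column space of $\mathbf X$, with variance $g$ in every direction. This is the $g$-prior of Zellner (1986).

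The variance of $\beta'X$ given $\beta$ is $\tau_\beta^2=|\beta|^2/(1+|\beta|^2/g)$. Polar coordinates show that $\tau_\beta^2/g\sim\mathrm{Beta}(q/2,(n-q)/2)$. Hence $\tau_\beta=\tau_0+O_p(n^{-1/2})$, and the constraint $\tau_\beta\le\tau$ holds with prior probability tending to one.

Let $Y\in\{-1,1\}$ have conditional mean $0$ under the mixture $P_0$ and $\lambda(T,\beta'X)$ under the mixture $P_1$. Under $P_0$ we have $\theta^*=0$. Under $P_1$,
$$\theta^*=\frac1{1+\tau_\beta^2}\iint t\lambda(t,m)\varphi(t;1+\tau_\beta^2)\varphi(m;\tau_\beta^2)\,dt\,dm=\frac{\mathcal J(\lambda)}{\sqrt{1+\tau_0^2}}\{1+o_p(1)\}. \tag{19}$$
The last step holds because the derivative in $\tau_\beta$ is $O(\|\lambda\|_\infty)$ near $\tau_0$.

*Step 2: the second moment.* Let $\mathbf T=(T_1,\dots,T_n)'$. Let $\mathbf m^\circ$ be a conditionally independent copy of $\mathbf m$ given $(\mathbf X,\mathbf T)$. Averaging over the outcomes gives
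$$E_{P_0}(dP_1/dP_0)^2=E\prod_{i\le n}\{1+\lambda(T_i,m_i)\lambda(T_i,m_i^\circ)\}. \tag{20}$$
The law of the $n\times3$ matrix $(\mathbf T,\mathbf m,\mathbf m^\circ)$ is invariant under rotations of $\mathbb R^n$. Let $n\hat\Omega$ be its Gram matrix. Choose an orthonormal basis whose first $q$ vectors span the columns of $\mathbf X$. In this basis the rows are independent. The last $n-q$ have the form $(\epsilon,0,0)$, and the first $q$ are $N(0,\Omega_1)$ with
$$\Omega_1=\begin{pmatrix}1+g&g&g\\ g&g&g^2/(1+g)\\ g&g^2/(1+g)&g\end{pmatrix}.$$
Thus $n\hat\Omega$ is a $\mathrm{Wishart}_q(\Omega_1)$ matrix plus an independent $\chi^2_{n-q}$ variable in the first diagonal entry.

Let $\Omega_*=E\hat\Omega$. Consider the scalar model with parameters $(\rho_0,q/(n-q))$. There, $\mathrm{Var}(M\mid T,\tilde M)=\tau_0^2/(1+g)$. Comparing entries shows that $\Omega_*$ is the covariance of $(T,M,M^\circ)$, where $M^\circ$ is a conditionally independent copy of $M$ given $(T,\tilde M)$.

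Define $\Phi(\Omega)=E\{\lambda(T,M)\lambda(T,M^\circ)\}$ for $(T,M,M^\circ)\sim N(0,\Omega)$. For large $n$ we have $q/(n-q)\ge\ell_0$, so Jensen's inequality gives
$$0\le\Phi_*:=\Phi(\Omega_*)\le EG_\lambda^2\le1/n .$$

*Step 3: a local bound on $\Phi$.* We show that, in a fixed neighborhood of $\Omega_*$,
$$\Phi(\Omega)\le C\Phi_*+C\delta^2|\Omega-\Omega_*|^2. \tag{21}$$
Differentiating the Gaussian density bounds the second derivatives of $\Phi$ by $C\delta^2$. Each first derivative at $\Omega_*$ is the expectation of $\lambda(z,u)\lambda(z,u^\circ)$ times a quadratic polynomial in $(z,u,u^\circ)$ with bounded coefficients. If a monomial omits $u$ or $u^\circ$, condition on $(T,\tilde M)$ and apply Cauchy–Schwarz. Its contribution is at most $C\delta\sqrt{\Phi_*}$.

Only $uu^\circ$ remains. Expand $\lambda=\sum a_k(z)H_k(u)$ in orthonormal Hermite polynomials. Then $\sum Ea_k^2\le\delta^2$ and $\Phi_*=\sum r^{2k}Ea_k^2$, where $r^2=\mathrm{corr}(u,u^\circ)$ is bounded away from $0$ and $1$. The three-term recurrence and Cauchy–Schwarz give
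$$E\{uu^\circ\lambda(z,u)\lambda(z,u^\circ)\}=\sum_kr^{2k}E\big(\sqrt k\,a_{k-1}+\sqrt{k+1}\,a_{k+1}\big)^2\le C\sum_k(k+1)r^{2k}Ea_k^2\le C\delta\sqrt{\Phi_*}.$$
Taylor's theorem now proves (21).

*Step 4: comparison with independent rows.* View symmetric $3\times3$ matrices as points of $\mathbb R^6$. Consider a Wishart matrix divided by $n$, with degrees of freedom between $cn$ and $n$ and scale in a compact set of positive definite matrices. By Stirling's formula, its density is at most $Cn^3$ everywhere. It is at least $cn^3$ on the cube of side $n^{-1/2}$ centered at its mean.

Tilt the law of $\hat\Omega$ by $e^{n\langle A,\hat\Omega\rangle}$ for a small symmetric matrix $A$. The tilted law is again that of a scaled Wishart matrix plus an independent term, so its density is at most $Cn^3$. Also $\log Ee^{n\langle A,\hat\Omega-\Omega_*\rangle}\le Cn|A|^2$. Take $A$ to be a small multiple of $\Omega-\Omega_*$. For some $\varepsilon_0>0$, the density of $\hat\Omega$ is then at most
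$$Cn^3e^{-cn|\Omega-\Omega_*|^2}\quad\text{on }|\Omega-\Omega_*|\le\varepsilon_0. \tag{22}$$
The same exponential moment bound gives $P(|\hat\Omega-\Omega_*|>\varepsilon_0)\le Ce^{-cn}$.

Let $\Psi(\Omega)\in[0,e^{n\delta^2}]$ be the conditional mean of the product in (20) given $\hat\Omega=\Omega$. This function is the same under every rotation-invariant law, because the matrix given $\hat\Omega$ is a uniform frame times $(n\hat\Omega)^{1/2}$. When the rows are independent $N(0,\Omega)$, we have $E\Psi(\hat\Omega)=\{1+\Phi(\Omega)\}^n$.

Let $\mathcal C_j$ be the cube of side $n^{-1/2}$ centered at $\Omega_*+jn^{-1/2}$, $j\in\mathbb Z^6$. For cubes meeting the ball in (22), the Wishart lower bound and (21) give
$$n^3\int_{\mathcal C_j}\Psi\le C\exp\{n\Phi(\Omega_*+jn^{-1/2})\}\le Ce^{C\delta^2|j|^2}.$$
Combining this with (22), we find that (20) is at most
$$C\sum_{j\in\mathbb Z^6}e^{-c|j|^2+C\delta^2|j|^2}+Ce^{n\delta^2-cn}\le C_1$$
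when $\delta$ is small. All constants are uniform over the allowed $(\rho_0,\ell_0)$.

By Cauchy–Schwarz, $P_1(\mathcal A)^2\le C_1P_0(\mathcal A)$ for every event $\mathcal A$. So either $P_0(\mathcal A)\ge1/(4C_1)$ or $P_1(\mathcal A^c)\ge1/2$. Take $\mathcal A=\{\check\theta>\mathcal J(\lambda)/(2\sqrt{1+\tau_0^2})\}$ and use (19). Both priors put mass $1-o(1)$ on $\mathcal P_n$, and the lemma follows. ∎

It remains to choose $\lambda$. For a finite sum $\lambda=\sum_k\lambda_k(z)\psi_k(u)$, equation (9) gives
$$EG_\lambda^2\le\sum_k\int e^{-\Lambda}\lambda_k^2\,dz,\qquad \mathcal J(\lambda)=\sum_k\int z\pi_k\lambda_k\,dz. \tag{23}$$
Define a measure on $[0,\infty)$ by $\mu(A)=\sum_k\int1\{\Lambda\in A\}z^2\pi_k^2\,dz$. By (10), for $0\le\gamma'<\gamma_0$,
$$\int e^{2\gamma'y}\mu(dy)=\tfrac{\sqrt\pi}2\,c(\gamma')\,\zeta(\gamma')^{-3/2}. \tag{24}$$

*Case $\gamma^*<1/2$.* Fix $\gamma\in(\gamma^*,1/2)$. Choose $(\rho_0,\ell_0)$ and $\varepsilon\in(0,\gamma_0)$ with $\gamma_0+3\varepsilon<\gamma$.

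The zero of $\zeta$ is simple. By (24), the Laplace transform of $e^{2\gamma_0y}\mu(dy)$ at $\sigma$ is therefore asymptotic to $c\sigma^{-3/2}$ as $\sigma\downarrow0$. Karamata's Tauberian theorem (Feller, 1971, Section XIII.5) gives $\int_0^xe^{2\gamma_0y}\mu(dy)\sim c'x^{3/2}$.

Put $x=\log n$ and $\mathcal S=\{(z,k):x<\Lambda\le(1+\varepsilon)x\}$. For large $n$, this asymptotic formula and (10) give
$$\sum_k\int1_{\mathcal S}\,z^2\pi_k^2\,dz\ge n^{-2\gamma_0(1+\varepsilon)},\qquad \sup_{\mathcal S}|z\pi_k|\le Cn^{-(\gamma_0-\varepsilon)} .$$
Take $\lambda_k=x^{-2}\,\mathrm{sign}(z\pi_k)1_{\mathcal S}$. The set $\mathcal S$ involves $O(x)$ indices $k$, and $|z|=O(\sqrt x)$ on it. Hence $\|\lambda\|_\infty\to0$ and, by (23), $nEG_\lambda^2\to0$. Dividing the first bound above by the second yields
$$\mathcal J(\lambda)\ge cx^{-2}n^{-\gamma_0-\varepsilon-2\gamma_0\varepsilon}\ge n^{-\gamma_0-3\varepsilon}.$$
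Lemma 3 proves (ii) and (iii) in this case.

*Case $\gamma^*=1/2$.* Here $\gamma_0>1/2$, by the criterion at the end of Appendix A.2. As $(\rho_0,\ell_0)\to(\rho,\ell)$, we have $\zeta(1/2)\to0$, so (24) shows that $\int e^y\mu(dy)\to\infty$. We can thus fix $(\rho_0,\ell_0)$ and $x$ so that $E_x=\int_0^xe^y\mu(dy)$ is as large as desired. Take
$$\lambda_k=(nE_x)^{-1/2}z\pi_ke^\Lambda1\{\Lambda\le x\}.$$
Then $\|\lambda\|_\infty=O(n^{-1/2})$, and (23) gives $nEG_\lambda^2\le1$ and $\mathcal J(\lambda)=(E_x/n)^{1/2}$. The constant in Lemma 3 does not depend on $E_x$. This proves (iii), and hence (ii).

*Case $\gamma^*>1/2$.* Take $B=0$, $\Sigma=I$ and $Y\in\{-1,1\}$. Compare the conditional means $0$ and $n^{-1/2}\mathrm{sign}(t_1)$. The likelihood ratio has second moment $(1+1/n)^n\le e$, and the two targets differ by $\{2/(\pi n)\}^{1/2}$. The testing argument that ends the proof of Lemma 3 gives (ii). This completes the proof of Theorem 2. ∎
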